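\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\e}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Au}{\mathbb{A}}
\newcommand{\co}{\langle\!\langle Ag\rangle\!\rangle}

\begin{document}

\title{A Modal Characterization of Alternating Approximate Bisimilarity up to Logical Equivalence, for Arbitrary Branching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Zhu characterized alternating $\e$-approximate bisimilarity by a transfer of formulas, assuming that both systems are finite branching. This paper determines what such a transfer means for arbitrary systems. We consider next-step logic, ATL with until and weak until, and the alternating $\mu$-calculus, each with one fixed coalition. In each logic, a state $y$ satisfies the $\e$-loosening of every formula true at $x$ if and only if $y$ is $\e$-bisimilar to a state, of some two-player system, that is logically equivalent to $x$. This gives the exact worst-case gap between bisimulation distance and logical distance. For the $\mu$-calculus, the gap is at most twice the precision of any finite abstraction of either state, the factor two is optimal, and transfer coincides with $\e$-bisimilarity when one system is finite. We also show that the general characterization and the last statement both fail for the ATL$^*$-based relation of Zhang and Zhu.
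\end{abstract}

\section{Introduction}

Bisimilarity allows one to replace a system by a simpler system with the same behavior. When observations are numerical, exact agreement is usually too much to ask, and one asks instead that observations stay within a distance $\e$. Girard and Pappas develop this idea for transition systems~\cite{GP}. For control systems with disturbances, Pola and Tabuada~\cite{PT} combine it with the alternating bisimilarity of Alur et al.~\cite{AHKV}. The resulting notion, alternating approximate bisimilarity, relates a sampled control system to its finite abstractions.

Since Hennessy and Milner~\cite{HM}, behavioral relations have been explained by modal logics. In the approximate setting there are two approaches.

One approach keeps two truth values and weakens a formula when it passes from one state to the other~\cite{DLT}. Zhang and Zhu~\cite{ZZ} define a relation $H^\e_{Ag}$ between formulas. They prove that states of two finite branching systems are alternating $\e$-approximately bisimilar exactly when, for each $(\varphi,\gamma)\in H^\e_{Ag}$, the truth of $\varphi$ at either state implies the truth of $\gamma$ at the other. Forster et al.~\cite{F26} have recently obtained results of this kind for a general class of finitely branching coalgebras.

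The other approach uses real-valued formulas and identifies a logical distance with a behavioral distance~\cite{AFS}. Its general forms~\cite{WS,F23} allow infinite branching that can be suitably approximated by finite branching. In the exact setting, Hansen et al.~\cite{HKP} treat image-finite and saturated neighbourhood models, and handle arbitrary models by replacing both of them with ultrafilter extensions.

These results restrict the branching or alter both systems. A sampled control system, however, typically has a continuum of successors at each state. Thus the theorem of~\cite{ZZ} does not cover even the comparison of such a system with a finite abstraction.

This paper gives a characterization with no assumption on branching, over any metric space of observations. Fix a coalition, and let $\LL$ be next-step logic, ATL with until and weak until, or the alternating $\mu$-calculus. Write $\varphi^\e$ for the result of enlarging each atom of a negation-free formula $\varphi$ by $\e$. Our main result (Theorem~\ref{th:main}) is
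\[
\forall\varphi\in\LL\ (x\models\varphi\Rightarrow y\models\varphi^\e)
\quad\Longleftrightarrow\quad
\exists z\ (x\equiv_\LL z\ \text{ and }\ z\sim^\e y),
\]
where $z$ ranges over states of two-player systems. The state $y$ is untouched and no precision is lost. The statement is trivial for $\e=0$. Its content is that every precision reduces to precision zero, even in logics that are not compact.

It follows that transfer coincides with $\e$-bisimilarity if both systems are finite branching, which recovers~\cite{ZZ}, and also, in the $\mu$-calculus, if one system is finite and the other is arbitrary. For all other systems we determine the worst-case error (Theorem~\ref{th:error}). In the $\mu$-calculus it is at most twice the precision of any finite abstraction of either state. On a class closed under adding an initial step, it vanishes against all systems exactly when every member has finite abstractions of every positive precision. The choice of logic matters: for the relation $H^\e_{Ag}$, which is based on ATL$^*$, we give counterexamples both to the displayed equivalence and to the case of one finite system.

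The main tool is a normal form in which $\varphi^\e$ defines exactly the states $\e$-bisimilar to a model of $\varphi$ (Theorem~\ref{th:tight}). The idea of normalizing a formula so that its atoms can be changed independently comes from work on bisimulation quantifiers, by D'Agostino and Hollenberg~\cite{DH} and, for monotone modalities, by Santocanale and Venema~\cite{SV} and Marti et al.~\cite{MSV}. Our normal form is a metric counterpart of those results. For weighted specifications, Bauer et al.~\cite{Bauer} compare relaxations with metric neighbourhoods and obtain an inclusion that may be strict. For finite systems we use the standard construction of characteristic formulas~\cite{SI,AIS}.

Section~\ref{sec:pre} fixes the systems and recalls the theorem of~\cite{ZZ}. Section~\ref{sec:logic} introduces the logics and proves the normal form. Section~\ref{sec:char} contains the characterization and the counterexamples. Section~\ref{sec:app} treats finite abstractions, and Section~\ref{sec:con} concludes.

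\section{Preliminaries}\label{sec:pre}

Throughout, $(\PP,d)$ is a nonempty metric space of observations and $\e\geq0$. For a relation $R$, the image of a set $Q$ is written $R[Q]$.

\subsection{Alternating transition systems and arenas}

An alternating transition system $(S,\PP,\Omega,\Pi,\hbar)$ has a state set $S$, a finite agent set $\Omega$ and an observation function $\Pi:S\to\PP$. At a state $x$, agent $i$ has a nonempty family $\hbar(x,i)\subseteq2^S$ of options. Whenever each agent selects an option, the intersection is a singleton. For $Ag\subseteq\Omega$, the family $\hbar(x,Ag)$ consists of the intersections of options of the agents in $Ag$, with $\hbar(x,\emptyset)=\{S\}$. Once $Ag$ is fixed, only the following structure matters; compare the game models of~\cite{Pauly}.

\begin{definition}
An \emph{arena} is a triple $(S,N,\Pi)$, where $\Pi:S\to\PP$ and each $N(x)$ is a nonempty family of nonempty subsets of $S$, called the \emph{choices} of $x$. A state is \emph{finite} if finitely many states are reachable from it. It is \emph{finite branching} if $\bigcup N(x')$ is finite for every state $x'$ reachable from it.
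\end{definition}

In each step the coalition selects a choice and its opponent selects a member of that choice. A \emph{strategy} assigns to each finite history a choice of its last state. Its \emph{outcomes} are the infinite sequences that always move into the assigned choice.

An alternating transition system and a coalition determine the arena with
\[
N(x)=\Big\{\,\textstyle\bigcup_{Q'\in\hbar(x,\Omega-Ag)}(Q\cap Q')\ :\ Q\in\hbar(x,Ag)\Big\}.
\]
Conversely, if $\emptyset\neq Ag\neq\Omega$, every arena arises in this way up to exact bisimilarity. Take as states the pairs $(x,K)$, where $K$ is any choice in the arena, with observation $\Pi(x)$. At $(x,K)$, one agent in $Ag$ selects a set $Q\times\{Q\}$ with $Q\in N(x)$. One agent outside $Ag$ selects a set consisting of one element from each of these disjoint sets. The only option of any other agent is their union. Then $(x,K)$ behaves as $x$, and finiteness and finite branching are preserved.

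We therefore work with arenas. If $Ag$ is $\emptyset$ or $\Omega$, the auxiliary arenas constructed below may need one more agent to be realized.

Disjoint unions affect none of our notions, so we speak of states without naming their arenas. We often create a new state by giving its observation and choices. A word $u\in\PP^\omega$ is regarded as a state: its observation is its first letter, and its only choice is the singleton of its tail.

\subsection{Alternating approximate bisimilarity}

\begin{definition}\label{def:bis}
A relation $R$ is an \emph{$\e$-bisimulation} if, for all $(x,y)\in R$,

(1) $d(\Pi(x),\Pi(y))\leq\e$;

(2) for each $Q\in N(x)$ there is $Q'\in N(y)$ with $Q'\subseteq R[Q]$;

(3) for each $Q'\in N(y)$ there is $Q\in N(x)$ with $Q\subseteq R^{-1}[Q']$.

\noindent We write $x\sim^\e y$ if some $\e$-bisimulation contains $(x,y)$.
\end{definition}

On arenas of alternating transition systems, this is the relation $\sim^\e_{Ag}$ of~\cite{ZZ}. It is reflexive and symmetric, and it is itself an $\e$-bisimulation. Composition of relations shows that $x\sim^\e y\sim^\delta z$ implies $x\sim^{\e+\delta}z$.

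The logic $Ag$-ATL$_\e$ of~\cite{ZZ} is defined for finite $\PP$, which we assume whenever it is mentioned. It is ATL$^*$~\cite{AHK} with the single path quantifier $\co$ and with atoms $p$ and $\langle\e\rangle p$. These hold at $x$ when $\Pi(x)=p$ and when $d(p,\Pi(x))\leq\e$, respectively. The formula $\co\psi$ holds if all outcomes of some strategy satisfy $\psi$.

The relations $H^\e_{Ag}$ on state formulas and $E^\e_{Ag}\supseteq H^\e_{Ag}$ on path formulas are generated from the pairs $(p,\langle\e\rangle p)$. One may apply $\wedge$, $\mathbf X$, $\mathbf U$ and $\co$ componentwise, and pass from $(\varphi,\gamma)$ to $(\neg\gamma,\neg\varphi)$. Call $x$ and $y$ \emph{$H^\e$-related} if $x\models\varphi$ implies $y\models\gamma$ for all $(\varphi,\gamma)\in H^\e_{Ag}$. The negation rule makes this relation symmetric. The main theorem of~\cite{ZZ} says that it coincides with $\sim^\e$ between finite branching systems.

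\section{$\LL_X$, $\LL_U$, $\LL_\mu$ and tight formulas}\label{sec:logic}

For $A\subseteq\PP$, let $A^\e=\{p:d(a,p)\leq\e\text{ for some }a\in A\}$. Fix a Boolean algebra of subsets of $\PP$, called \emph{atoms}, that contains the singletons and is closed under every map $A\mapsto A^\e$. One may always take all subsets. For $\mathbb R^n$ with the maximum metric, one may take the Boolean combinations of half-spaces.

\begin{definition}
The logic $\LL_\mu$ consists of the closed formulas of the grammar
\[
\varphi::=A\mid Z\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\Box\varphi\mid\Diamond\varphi\mid\mu Z.\varphi\mid\nu Z.\varphi .
\]
An atom $A$ holds at $x$ if $\Pi(x)\in A$. The formula $\Box\varphi$ holds if some choice of $x$ consists of models of $\varphi$, and $\Diamond\varphi$ holds if every choice of $x$ contains a model of $\varphi$. The binders denote least and greatest fixed points.

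The fragment $\LL_X$ has no fixed points. The fragment $\LL_U$ allows them only in the form $\eta Z.\,\beta\vee(\alpha\wedge\bigcirc Z)$, with closed $\alpha,\beta\in\LL_U$, $\eta\in\{\mu,\nu\}$ and $\bigcirc\in\{\Box,\Diamond\}$.
\end{definition}

From now on $\LL$ is any of these three logics, and $x\equiv_\LL y$ means that $x$ and $y$ satisfy the same formulas of $\LL$. Each logic is closed under negation up to equivalence, by complementing atoms and dualizing operators. For $\LL_U$, the negation of the fixed point above is
\[
\bar\eta Z.\,(\neg\alpha\wedge\neg\beta)\vee(\neg\beta\wedge\overline{\bigcirc}Z),
\]
where bars denote duals.

\begin{definition}
The \emph{loosening} $\varphi^\e$ is obtained by replacing each atom $A$ in $\varphi$ with $A^\e$. The \emph{transfer relation} $x\rhd^\e_\LL y$ holds if $x\models\varphi$ implies $y\models\varphi^\e$ for all $\varphi\in\LL$.
\end{definition}

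Formulas are monotone in their atoms, and $(A^\e)^\delta\subseteq A^{\e+\delta}$. Hence $x\rhd^\e_\LL y\rhd^\delta_\LL z$ implies $x\rhd^{\e+\delta}_\LL z$. For $\LL_X$ and $\LL_U$, loosening stays within the relation of Zhang and Zhu.

\begin{proposition}\label{pr:H}
Let $\PP$ be finite and $\varphi\in\LL_U$. Then $(\varphi,\varphi^\e)$ is componentwise equivalent to a pair in $H^\e_{Ag}$.
\end{proposition}
\begin{proof}
For $A\neq\emptyset$ use $(\bigvee_{p\in A}p,\bigvee_{p\in A}\langle\e\rangle p)$, and for $\emptyset$ use $(\bigwedge_{p\in\PP}\neg\langle\e\rangle p,\bigwedge_{p\in\PP}\neg p)$. The formula $\Box\alpha$ is $\co\mathbf X\alpha$. The least and greatest fixed points of $\beta\vee(\alpha\wedge\Box Z)$ are the winning regions of a reachability game and a safety game, namely $\co(\alpha\mathbf U\beta)$ and $\co\neg(\neg\beta\,\mathbf U(\neg\alpha\wedge\neg\beta))$. Disjunction and the forms with $\Diamond$ are obtained by duality. In all these expressions the arguments occur under an even number of negations, so the claim follows by induction from the rules for $H^\e_{Ag}$.
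\end{proof}

\begin{lemma}\label{le:sound}
If $x\sim^\e y$, then $x\rhd^\e_\LL y$.
\end{lemma}
\begin{proof}
Let $R$ be an $\e$-bisimulation, and let $e_1,e_2$ be valuations with $R[e_1(Z)]\subseteq e_2(Z)$ for all $Z$. We show $R[\,\|\varphi\|_{e_1}]\subseteq\|\varphi^\e\|_{e_2}$ by induction on $\varphi$, where $\|\cdot\|$ is the truth set. Atoms, $\Box$ and $\Diamond$ use (1), (2) and (3) of Definition~\ref{def:bis}, respectively. Inclusions of the form $R[X]\subseteq Y$ are preserved by arbitrary unions and intersections. This settles $\vee$ and $\wedge$, and also the fixed points, by transfinite induction on their approximants.
\end{proof}

Thus $\varphi^\e$ holds at each state that is $\e$-bisimilar to a model of $\varphi$. It may hold at other states too.

\begin{example}
Let $\PP=\{0,1,2\}$ with the usual metric. The formula $\varphi=\Box\{0\}\wedge\Diamond\{2\}$ has no model, but $\varphi^1$ holds at the word $1^\omega$.
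\end{example}

\begin{definition}
A formula $\varphi$ is \emph{tight} if, for every $\e$ and every state $y\models\varphi^\e$, there is a state $z\models\varphi$ with $z\sim^\e y$, which can be taken finite when $y$ is finite.
\end{definition}

To construct tight formulas we need the finite model property and automata.

\begin{lemma}\label{le:fmp}
Every satisfiable formula of $\LL_\mu$ holds at a finite state.
\end{lemma}
\begin{proof}
The atoms of $\varphi$ cut $\PP$ into finitely many nonempty cells, which we treat as proposition letters. View an arena as a Kripke structure on its states and choices, with a relation $c$ from states to their choices and a relation $m$ from choices to their members. Replace each atom by the disjunction of its cells, $\Box$ by $\langle c\rangle[m]$, and $\Diamond$ by $[c]\langle m\rangle$. Add the conjunct
\[
I=\nu Y.\,(\text{exactly one cell holds})\wedge\langle c\rangle\top\wedge[c]\langle m\rangle\top\wedge[c][m]Y.
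\]
The result is a satisfiable formula of the modal $\mu$-calculus, and every such formula has a finite model~\cite{Kozen}. In that model the points satisfying $I$ form an arena: the choices of a point are the $m$-images of its $c$-successors, and its observation is a fixed element of its cell. In this arena $\varphi$ agrees with its translation.
\end{proof}

An \emph{automaton} $\Au$ has a finite set $V$ of \emph{nodes}. Each node has a priority, which is a natural number, and a finite set of \emph{clauses} $(A,B,D)$, where $A$ is an atom and $B,D\subseteq V$. At a position $(v,x)$ of the acceptance game, player $\exists$ selects a clause $(A,B,D)$ of $v$ with $\Pi(x)\in A$. Player $\forall$ then does one of the following.
\begin{itemize}
\item He selects $w\in B$. Then $\exists$ selects $Q\in N(x)$, and he selects $x'\in Q$.
\item He selects $w\in D$ and $Q\in N(x)$. Then $\exists$ selects $x'\in Q$.
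\end{itemize}
Play continues from $(w,x')$. A player who cannot move loses, and $\exists$ wins an infinite play if the greatest priority seen infinitely often is even.

Write $x\models(\Au,v)$, or just $x\models v$, if $\exists$ wins from $(v,x)$. This holds exactly when $x$ \emph{satisfies} some clause $(A,B,D)$ of $v$, meaning
\begin{equation}\label{eq:clause}
x\models A\wedge\bigwedge_{w\in B}\Box w\wedge\bigwedge_{w\in D}\Diamond w.
\end{equation}
Let $\Au^\e$ be $\Au$ with each atom loosened. We use three standard facts.
\begin{itemize}
\item[(F1)] In a parity game with finitely many priorities on an arbitrary graph, one positional strategy of $\exists$ wins from all her winning positions~\cite{Zie}.
\item[(F2)] Every formula of $\LL_\mu$ is equivalent to some $(\Au,v)$.
\item[(F3)] For every $(\Au,v)$ there is $\varphi\in\LL_\mu$ such that $\varphi^\e$ is equivalent to $(\Au^\e,v)$ for all $\e\geq0$.
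\end{itemize}
Facts (F2) and (F3) are the usual translations between fixed point formulas and parity automata~\cite{AN}, which hold for monotone modalities~\cite{FLV,ESV}. For (F2), one makes the formula guarded, takes as nodes the subformulas paired with the greatest priority unfolded in the preceding step, and writes the one-step expansions in disjunctive normal form. For (F3), one eliminates the variables of the fixed point equation system given by~\eqref{eq:clause}. This elimination treats atoms as uninterpreted letters, so it commutes with loosening.

Call every automaton an \emph{$\LL_\mu$-automaton}. Call it an \emph{$\LL_X$-automaton} if its nodes can be linearly ordered so that the clauses of $v$ mention only nodes below $v$. In an \emph{$\LL_U$-automaton} they may also mention $v$ itself, either only in their $B$-parts or only in their $D$-parts. All three classes are closed under deletion of clauses.

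\begin{lemma}\label{le:aut}
Facts (F2) and (F3) hold for formulas of $\LL$ and $\LL$-automata.
\end{lemma}
\begin{proof}
Only $\LL_X$ and $\LL_U$ need an argument. For (F2), use induction on the formula, adding a new top node $v$ each time. An atom $A$ gives the clause $(A,\emptyset,\emptyset)$. Suppose that nodes $a,b$ represent $\alpha,\beta$. Then $\Box\alpha$ gives $(\PP,\{a\},\emptyset)$ and $\Diamond\alpha$ gives $(\PP,\emptyset,\{a\})$. For $\alpha\vee\beta$, take all clauses of $a$ and $b$. For $\alpha\wedge\beta$, take their pairwise combinations $(A\cap A',B\cup B',D\cup D')$.

For $\eta Z.\,\beta\vee(\alpha\wedge\bigcirc Z)$, take the clauses of $b$, together with the clauses of $a$ with $v$ added to the $B$-part if $\bigcirc=\Box$ and to the $D$-part otherwise. Give $v$ an odd priority if $\eta=\mu$ and an even one otherwise. A play that leaves $v$ never returns, so $v$ defines the least or greatest solution of its own equation, as required.

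For (F3), use induction along the order of nodes, reading clauses as in~\eqref{eq:clause}. Let $\beta$ be the disjunction of the clauses of $v$ that do not mention $v$. Let $\alpha$ be the disjunction of the others with $v$ removed. Empty disjunctions are the atom $\emptyset$. Translate $v$ as $\beta$ if there are no clauses of the second kind, and otherwise as $\eta Z.\,\beta\vee(\alpha\wedge\bigcirc Z)$, with $\eta$ and $\bigcirc$ determined as above. This commutes with loosening.
\end{proof}

\begin{lemma}\label{le:step}
If $\Pi(x)=\Pi(z)$ and $x,z$ agree on $\Box\alpha$ for all $\alpha\in\LL$, then $x\equiv_\LL z$.
\end{lemma}
\begin{proof}
By closure under negation, $x$ and $z$ also agree on all $\Diamond\alpha$. By Lemma~\ref{le:aut} and~\eqref{eq:clause}, each formula of $\LL$ is equivalent to a disjunction of conjunctions of atoms and such formulas.
\end{proof}

It turns out that unsatisfiable clauses are the only obstacle to tightness.

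\begin{theorem}\label{th:tight}
Every $\varphi\in\LL$ is equivalent to a tight formula $\hat\varphi\in\LL$. Consequently, for all $\e$ and all states $y$,
\[
y\models\hat\varphi^{\,\e}\quad\Longleftrightarrow\quad z\sim^\e y\ \text{ for some state }z\models\varphi.
\]
\end{theorem}
\begin{proof}
Take an $\LL$-automaton with a node $v_0$ equivalent to $\varphi$, and delete every clause that no state satisfies. A clause selected by a winning strategy at $(v,x)$ is satisfied by $x$, so winning strategies never use deleted clauses. Since deletion only restricts $\exists$, no node changes its meaning. Call the result $\Au$, and let $\hat\varphi\in\LL$ be the formula given by Lemma~\ref{le:aut} for $(\Au,v_0)$. As $A^0=A$, it is equivalent to $\varphi$.

By Lemma~\ref{le:fmp}, each remaining clause $c=(A,B,D)$ is satisfied by a finite state. For each $w\in B$, fix a choice $K_{c,w}$ of that state which witnesses $\Box w$. Then
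\begin{equation}\label{eq:pad}
\text{all members of $K_{c,w}$ satisfy $w$, and for each $u\in D$ some member satisfies $u$.}
\end{equation}

Let $y_0\models(\Au^\e,v_0)$, and fix a strategy $\tau$ as in (F1) for the game of $\Au^\e$. For each winning position $(v,y)$ with $y$ reachable from $y_0$, create a new state $[v,y]$ as follows. Suppose that at $(v,y)$ the strategy selects the clause $(A^\e,B,D)$, coming from the clause $c=(A,B,D)$ of $\Au$. Suppose that it answers $w\in B$ with $Q_w\in N(y)$, and answers $u\in D$, $Q\in N(y)$ with $y_{u,Q}\in Q$. Give $[v,y]$ an observation in $A$ within $\e$ of $\Pi(y)$, and the choices
\begin{align}
&K_{c,w}\cup\{[w,y']:y'\in Q_w\} &&(w\in B),\label{eq:one}\\
&Q\cup\{[u,y_{u,Q}]:u\in D\} &&(Q\in N(y)).\label{eq:two}
\end{align}
All new states mentioned here exist, because $\tau$ leads only to winning positions.

\medskip\noindent\textbf{Claim 1.} $[v,y]\sim^\e y$.

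Let $R$ consist of the pairs $([v,y],y)$ and the identity on the arena of $y_0$. The observations of related states are within $\e$. The $R$-image of~\eqref{eq:one} contains $Q_w$, and the $R$-image of~\eqref{eq:two} contains $Q$. Conversely, for $Q\in N(y)$, the choice~\eqref{eq:two} is contained in $R^{-1}[Q]$. So $R$ is an $\e$-bisimulation. Note that the members of $K_{c,w}$ need no partners.

\medskip\noindent\textbf{Claim 2.} $[v,y]\models(\Au,v)$.

At $(v,[v,y])$, player $\exists$ selects $c$. If $\forall$ selects $w\in B$, she selects~\eqref{eq:one}. He must then move either into $K_{c,w}$, where she wins by~\eqref{eq:pad}, or to a position $(w,[w,y'])$ with $y'\in Q_w$. If he selects $u\in D$ and a choice~\eqref{eq:one}, she moves to a model of $u$ in $K_{c,w}$ and wins from there. If he selects $u\in D$ and a choice~\eqref{eq:two}, she moves to $[u,y_{u,Q}]$.

Thus she can always move. An infinite play that stays among the new states has the same sequence of nodes as a play of $\Au^\e$ following $\tau$, so she wins it.

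\medskip
The state $z=[v_0,y_0]$ is therefore a model of $\varphi$ that is $\e$-bisimilar to $y_0$. It is finite if $y_0$ is finite. Hence $\hat\varphi$ is tight. The implication from right to left in the theorem is Lemma~\ref{le:sound}.
\end{proof}

\section{Modal characterization without finite branching}\label{sec:char}

If $x\rhd^\e_\LL y$, Theorem~\ref{th:tight} gives, for each formula true at $x$, a model of it close to $y$. We need a single state that serves for all these formulas. Compactness is not available in the fixed point logics. Instead, the next lemma places the witnesses for different formulas side by side.

\begin{lemma}\label{le:glue}
If $x\rhd^\e_\LL y$, there is a state $z$ with $x\equiv_\LL z$ and $z\sim^\e y$.
\end{lemma}
\begin{proof}
Let $\mathcal B=\{\alpha\in\LL:x\models\Box\alpha\}$ and $\mathcal D=\{\beta\in\LL:x\models\Diamond\beta\}$.

For $\alpha\in\mathcal B$, fix $K_\alpha\in N(x)$ consisting of models of $\alpha$. Since $x\models\Box\hat\alpha$, we have $y\models\Box\hat\alpha^{\,\e}$. By Theorem~\ref{th:tight}, there is $Q_\alpha\in N(y)$ such that each $y'\in Q_\alpha$ is $\e$-bisimilar to some model $m(\alpha,y')$ of $\alpha$.

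For $\beta\in\mathcal D$, we likewise have $y\models\Diamond\hat\beta^{\,\e}$. So for each $Q\in N(y)$, some model $n(\beta,Q)$ of $\beta$ is $\e$-bisimilar to a member of $Q$.

Let $z$ be a new state with observation $\Pi(x)$ and choices
\begin{align*}
K'_\alpha&=K_\alpha\cup\{m(\alpha,y'):y'\in Q_\alpha\}&&(\alpha\in\mathcal B),\\
Q^+&=Q\cup\{n(\beta,Q):\beta\in\mathcal D\}&&(Q\in N(y)).
\end{align*}
Transfer of the atom $\{\Pi(x)\}$ gives $d(\Pi(z),\Pi(y))\leq\e$. Each member of $Q_\alpha$ is $\e$-bisimilar to a member of $K'_\alpha$. Each member of $Q$ is $\e$-bisimilar to a member of $Q^+$, and conversely. Hence adding $(z,y)$ to $\sim^\e$ gives an $\e$-bisimulation, and $z\sim^\e y$.

If $x\models\Box\alpha$, then $K'_\alpha$ witnesses $z\models\Box\alpha$. If $x\not\models\Box\alpha$, then $\beta=\neg\alpha$ belongs to $\mathcal D$. Every choice of $z$ of the first kind includes a choice of $x$, and so contains a model of $\beta$. Every $Q^+$ contains $n(\beta,Q)$. Thus $z\not\models\Box\alpha$. By Lemma~\ref{le:step}, $x\equiv_\LL z$.
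\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $\LL$ be $\LL_X$, $\LL_U$ or $\LL_\mu$, let $\e\geq0$, and let $x,y$ be states of arbitrary arenas. The following are equivalent.

(1) $x\rhd^\e_\LL y$.

(2) $y\rhd^\e_\LL x$.

(3) Some arena has a state $z$ with $x\equiv_\LL z$ and $z\sim^\e y$.

(4) For all $\alpha,\beta\in\LL$ with $x\models\alpha$ and $y\models\beta$, there are finite states $x'\models\alpha$ and $y'\models\beta$ with $x'\sim^\e y'$.
\end{theorem}
\begin{proof}
Lemma~\ref{le:glue} gives (1)$\Rightarrow$(3). Assume (3), and let $y\models\varphi$. Then $z\models\varphi^\e$ by Lemma~\ref{le:sound}, so $x\models\varphi^\e$. This gives (3)$\Rightarrow$(2). Thus (1) implies (2), and exchanging $x$ and $y$ gives the converse.

Assume (1), and take $\alpha,\beta$ as in (4). Then $y\models\hat\alpha^{\,\e}\wedge\beta$. This formula has a finite model $y'$ by Lemma~\ref{le:fmp}, and tightness of $\hat\alpha$ provides $x'$. Finally, if $x\models\varphi$ and $y\not\models\varphi^\e$, then (4) fails for $\alpha=\varphi$ and $\beta=\neg(\varphi^\e)$, by Lemma~\ref{le:sound}.
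\end{proof}

Condition (4) shows that loosening misses nothing. If $x\rhd^\e_\LL y$, then $x$ and $y$ respect every pair of $\LL$-formulas that is respected by all $\e$-bisimilar finite states. We next give two cases in which one can take $z=x$.

\begin{corollary}\label{co:HM}
In each of the following cases, $x\sim^\e y$ if and only if $x\rhd^\e_\LL y$.

(a) $\LL=\LL_\mu$, one of the states is finite, and the other is arbitrary.

(b) $\LL$ is any of the three logics, and both states are finite branching.
\end{corollary}
\begin{proof}
By Lemma~\ref{le:sound}, it suffices to derive $x\sim^\e y$ from $x\rhd^\e_\LL y$.

(a) By symmetry, let $x$ be finite, with set $S$ of reachable states. By Theorem~\ref{th:main}, it suffices to find a formula true at $x$ all of whose models are $0$-bisimilar to $x$. We follow~\cite{SI,AIS}. Let $N^*(s)$ consist of the subsets of $S$ that meet every choice of $s$. Let the formulas $\chi_s\in\LL_\mu$, for $s\in S$, define the greatest solution of
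\[
Z_s=\{\Pi(s)\}\wedge\bigwedge_{Q\in N(s)}\Box\bigvee_{t\in Q}Z_t\wedge\bigwedge_{K\in N^*(s)}\Diamond\bigvee_{t\in K}Z_t.
\]
The assignment $Z_s=\{s\}$ is a post-fixed point, so $x\models\chi_x$. The relation $R=\{(s,z):z\models\chi_s\}$ satisfies (1) and (2) of Definition~\ref{def:bis} by the first two groups of conjuncts. For (3), let $z\models\chi_s$ and $Q'\in N(z)$, and put $K=S-R^{-1}[Q']$. No member of $Q'$ satisfies $\bigvee_{t\in K}\chi_t$, so $K\notin N^*(s)$. Hence some choice of $s$ is contained in $R^{-1}[Q']$. Thus $R$ is a $0$-bisimulation.

(b) This is the usual argument, as in~\cite{HM,ZZ}. Let $R$ be $\rhd^\e_\LL$ restricted to finite branching states. It is symmetric by Theorem~\ref{th:main}, and singleton atoms give (1) of Definition~\ref{def:bis}. For (2), let $(x,y)\in R$ and $Q\in N(x)$. For each $x'\in Q$, a finite conjunction gives a formula $\varphi_{x'}$ true at $x'$ whose loosening fails at every $y'\in\bigcup N(y)$ with $(x',y')\notin R$. Then $y\models\Box\bigvee_{x'\in Q}\varphi^\e_{x'}$, and a choice witnessing this is contained in $R[Q]$.
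\end{proof}

We now return to $H^\e_{Ag}$. The direction of the theorem of~\cite{ZZ} that is proved there with K\"onig's lemma needs no finiteness.

\begin{lemma}\label{le:copy}
Let $x\sim^\e y$. For each strategy $F$ there is a strategy $F'$ such that every outcome of $F'$ from $y$ is pointwise $\e$-bisimilar to an outcome of $F$ from $x$. Moreover, $x$ and $y$ are $H^\e$-related.
\end{lemma}
\begin{proof}
We define $F'$ by recursion. To each history $t$ from $y$ that follows $F'$, we attach a pointwise $\e$-bisimilar history $s(t)$ from $x$ that follows $F$. Put $s(y)=x$. Let $F'(t)$ be a choice matching $F(s(t))$ as in Definition~\ref{def:bis}(2). For $y'\in F'(t)$, select $x'\in F(s(t))$ with $x'\sim^\e y'$, and put $s(ty')=s(t)x'$. On other histories $F'$ is arbitrary. Along an outcome of $F'$, the histories $s(t)$ extend one another, and their union is the required outcome of $F$.

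The second claim follows by simultaneous induction on the generation of $H^\e_{Ag}$ and $E^\e_{Ag}$, for all $\e$-bisimilar states and pointwise $\e$-bisimilar paths. The first claim handles $\co$, symmetry handles negation, and the other rules are immediate.
\end{proof}

Lemma~\ref{le:copy}, Proposition~\ref{pr:H} and Corollary~\ref{co:HM}(b) together give the theorem of~\cite{ZZ}. The next two results explain why we did not keep $H^\e_{Ag}$ as it stands. First, Corollary~\ref{co:HM}(a) fails for it, and hence also for $\LL_X$ and $\LL_U$.

\begin{proposition}
Let $a,b\in\PP$ and $\e<d(a,b)$. There are a state $x$ of a one-state arena and a state $z$ of a countable arena that satisfy the same $Ag$-ATL$_\e$ formulas and are $H^\e$-related, but $x\not\sim^\e z$.
\end{proposition}
\begin{proof}
Let $x=a^\omega$ and $y_0=b^\omega$. The states $y_k$ for $k\geq1$ and the state $z$ have observation $a$, and
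\[
N(y_k)=\begin{cases}\{\{x\},\{y_{k-1}\}\}&k\text{ odd},\\ \{\{x,y_{k-1}\}\}&k\text{ even},\end{cases}
\qquad N(z)=\{\{x\},\{y_k:k\geq0\}\}.
\]
By Definition~\ref{def:bis}, $x\sim^\e y_k$ implies $x\sim^\e y_{k-1}$, using (3) for odd $k$ and (2) for even $k$. Hence $x\not\sim^\e y_k$ for all $k$. The second choice of $z$ then shows $x\not\sim^\e z$.

Let $W_n=\{x,z\}\cup\{y_k:k>2n\}$. We show by induction that all states in $W_n$ agree on state formulas with at most $n$ nested path quantifiers. This is clear for $n=0$. For the step, it suffices to consider $\co\psi$, where $\psi$ has nesting at most $n$. By the induction hypothesis, $\psi$ has one truth value on all paths inside $W_n$.

From a state in $W_{n+1}$, the strategy that selects $\{x\}$ whenever possible has all its outcomes inside $W_n$. Also, every strategy has some outcome inside $W_n$: the opponent selects $x$ whenever possible, and selects $y_{2n+2}$ from the second choice of $z$. So $\co\psi$ has that same truth value throughout $W_{n+1}$.

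Thus $x$ and $z$ satisfy the same formulas. Since $x$ is $H^\e$-related to itself by Lemma~\ref{le:copy}, it is $H^\e$-related to $z$.
\end{proof}

Second, Theorem~\ref{th:main} holds for $\LL_U$ and for $\LL_\mu$, but its analogue for $H^\e_{Ag}$ is false.

\begin{proposition}
Let $\PP=\{0,1,2\}$. There are $H^1$-related states $x,y$ such that no state $z\sim^1y$ satisfies the same $Ag$-ATL$_1$ formulas as $x$.
\end{proposition}
\begin{proof}
Put $x=(10)^\omega$ and $u_k=1^k21^\omega$. Let $y$ have observation $1$ and the choices $\{1^\omega\}$ and $K=\{u_{2n}:n\geq0\}$. Let $y_m$ be the same, with $u_{2m+1}$ added to $K$. Both $1^\omega$ and $u_{2m+1}$ are pointwise within $1$ of the tail $(01)^\omega$ of $x$, so $x\sim^1y_m$.

Let $(\varphi,\gamma)\in H^1_{Ag}$ and $x\models\varphi$. By Lemma~\ref{le:copy}, $y_m\models\gamma$ for every $m$. On words, path quantifiers can be erased. By induction on formulas, using the unfolding of $\mathbf U$, the truth value of each formula at $u_k$ is constant for large $k$. Choose $m$ such that $u_{2m}$ and $u_{2m+1}$ agree on all subformulas of $\gamma$.

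The truth of a path subformula on a path from $y$ or $y_m$ is determined by its state subformulas at the first state and by its subformulas on the remaining word. Induction on subformulas therefore shows that adding $u_{2m+1}$ to $K$ changes no truth value of a state subformula of $\gamma$. Hence $y\models\gamma$, and $x,y$ are $H^1$-related.

Now let $z\sim^1y$. Apply Lemma~\ref{le:copy} to the strategy that selects $K$ at $y$. We obtain a strategy whose outcomes from $z$ are each pointwise within $1$ of some word $1^{2n+1}21^\omega$. None of them has the observation sequence $(10)^\omega$. That sequence is defined by $\psi=1\wedge\mathbf G((1\wedge\mathbf X0)\vee(0\wedge\mathbf X1))$, where $\mathbf G$ means ``always''. Thus $\co\neg\psi$ holds at $z$ and fails at $x$.
\end{proof}

\section{Application of modal characterization: finite abstractions}\label{sec:app}

\subsection{Logical distance and bisimulation distance}

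With $\inf\emptyset=\infty$, put
\[
d_\sim(x,y)=\inf\{\e:x\sim^\e y\},\qquad d_\LL(x,y)=\inf\{\e:x\rhd^\e_\LL y\}.
\]
By Lemma~\ref{le:sound}, $d_\LL\leq d_\sim$. The \emph{error} $e_\LL(x)$ is the least $c\in[0,\infty]$ such that $d_\sim(x,y)\leq d_\LL(x,y)+c$ for all states $y$.

Let $\rho(x)$ be the infimum of $d_\sim(x,f)$ over finite states $f$. It measures how precise a finite abstraction of $x$ can be. Let $\sigma(x)$ be the same infimum over finite branching states. The \emph{delay} ${\bullet}x$ is a new state with observation $\Pi(x)$ and the single choice $\{x\}$.

\begin{theorem}\label{th:error}
For all states $x,y$ and each of the three logics $\LL$:

(1) $d_\LL(x,y)=\inf\{d_\sim(z,y):z\equiv_\LL x\}$ and $e_\LL(x)=\sup\{d_\sim(x,z):z\equiv_\LL x\}$;

(2) $d_\sim(x,y)\leq d_\LL(x,y)+2\sigma(x)+2\sigma(y)$.

\noindent For the $\mu$-calculus, moreover:

(3) $d_\sim(x,y)\leq d_{\LL_\mu}(x,y)+2\min\{\rho(x),\rho(y)\}$;

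(4) $\rho(x)\leq e_{\LL_\mu}({\bullet}x)\leq2\rho(x)$.
\end{theorem}
\begin{proof}
(1) The first identity follows from Theorem~\ref{th:main}. With the triangle inequality, it bounds $e_\LL(x)$ by the supremum. The reverse bound holds because $d_\LL(x,z)=0$ whenever $z\equiv_\LL x$.

(2) Let $x\rhd^\e_\LL y$, and let $x'\sim^rx$ and $y'\sim^sy$ be finite branching. Then $x'\rhd_\LL^{\e+r+s}y'$, so $x'\sim^{\e+r+s}y'$ by Corollary~\ref{co:HM}(b). Hence $x\sim^{\e+2r+2s}y$.

(3) Let $x\rhd^\e_{\LL_\mu}y$, and let $f\sim^rx$ be finite. In the same way, Corollary~\ref{co:HM}(a) gives $f\sim^{\e+r}y$, so $x\sim^{\e+2r}y$. Both distances are symmetric, so the bound with $\rho(y)$ holds as well.

(4) The upper bound follows from (3), since $x\sim^rf$ implies ${\bullet}x\sim^r{\bullet}f$. For the lower bound, use Lemma~\ref{le:fmp} to choose a set $M$ of finite states that contains a model of every satisfiable formula. Let $z$ have observation $\Pi(x)$ and the choices $\{x\}$ and $M$. A formula true throughout $M$ is valid, and hence true at $x$. Therefore $z\models\Box\alpha$ exactly when $x\models\alpha$, and $z\equiv_{\LL_\mu}{\bullet}x$ by Lemma~\ref{le:step}.

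If ${\bullet}x\sim^rz$, then Definition~\ref{def:bis}(3), applied to $M$, gives $x\sim^rf$ for some $f\in M$. Thus $\rho(x)\leq d_\sim({\bullet}x,z)\leq e_{\LL_\mu}({\bullet}x)$.
\end{proof}

\begin{example}
None of the constants can be improved. Let $w\in\{0,2\}^\omega$ be a word that is not ultimately periodic. It has infinitely many suffixes, no two of which are $0$-bisimilar. If $w\sim^0f$, each suffix is $0$-bisimilar to a state reachable from $f$, so $f$ is not finite.

Over $\PP=\{0,2\}$ we therefore have $\rho(w)=e_{\LL_\mu}({\bullet}w)=2$, which attains the lower bound in (4). The proof of (4) supplies a state $z\equiv_{\LL_\mu}{\bullet}w$ with $d_\sim({\bullet}w,z)=2$.

Now regard the same states over $\PP=\{0,1,2\}$. They remain logically equivalent and at distance $2$, but every state is $1$-bisimilar to $1^\omega$. Thus $\rho(w)$, $\rho({\bullet}w)$ and $\sigma(z)$ are at most $1$, while $\sigma({\bullet}w)=0$. Equality holds in (2) and (3) for the pair $({\bullet}w,z)$, and in the upper bound of (4) for $w$. The example also shows that ``finite'' in Corollary~\ref{co:HM}(a) cannot be weakened to ``finite branching''.
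\end{example}

Parts (3) and (4) give a necessary and sufficient condition.

\begin{corollary}\label{co:class}
Let $\mathcal K$ be a class of states closed under delay. Then $d_{\LL_\mu}(x,y)=d_\sim(x,y)$ for all $x\in\mathcal K$ and all states $y$ if and only if $\rho(x)=0$ for all $x\in\mathcal K$.
\end{corollary}

\subsection{Control systems and their specifications}

A non-blocking system in the sense of Pola and Tabuada~\cite{PT} is an arena with one choice for each control input, namely the set of states that may result from that input. Their approximate bisimulations are then those of Definition~\ref{def:bis}. So Corollary~\ref{co:HM}(a) characterizes $\e$-bisimilarity between a state $f$ of a finite abstraction and a state $y$ of a sampled system, without stability or compactness assumptions. By its proof and Theorem~\ref{th:tight}, one formula suffices: $f\sim^\e y$ exactly when $y\models\hat\chi_f^{\,\e}$.

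For contracting systems we can also dispense with the abstraction.

\begin{corollary}
Let $X\subseteq\PP$ be totally bounded, and let $U,V$ be nonempty sets of controls and disturbances. Let $g:X\times U\times V\to X$ satisfy $d(g(x,u,v),g(x',u,v))\leq\lambda\,d(x,x')$ for a fixed $\lambda\in[0,1)$. Make $X$ an arena with $\Pi(x)=x$ and choices $\{g(x,u,v):v\in V\}$ for $u\in U$. Then $d_{\LL_\mu}(x,y)=d_\sim(x,y)$ for every $x\in X$ and every state $y$ of any arena.
\end{corollary}
\begin{proof}
We use the grid construction of~\cite{PT}. Given $r>0$, take a finite $(1-\lambda)r$-net $X_0\subseteq X$, and make it an arena by rounding the values of $g$ to $X_0$. Since $\lambda r+(1-\lambda)r=r$, matching equal inputs shows that $\{(x,s)\in X\times X_0:d(x,s)\leq r\}$ is an $r$-bisimulation. Hence $\rho(x)=0$, and Theorem~\ref{th:error}(3) applies.
\end{proof}

Finally, Zhang and Zhu transform a specification met by an abstraction into a looser one met by the sampled system. Tight formulas give the strongest conclusion of this kind.

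\begin{corollary}
Let $\varphi,\psi\in\LL_\mu$. Then $\psi$ holds at every state that is $\e$-bisimilar to a finite model of $\varphi$ if and only if $\hat\varphi^{\,\e}$ implies $\psi$.
\end{corollary}
\begin{proof}
All such states satisfy $\hat\varphi^{\,\e}$ by Lemma~\ref{le:sound}. Conversely, if $\hat\varphi^{\,\e}\wedge\neg\psi$ is satisfiable, it has a finite model by Lemma~\ref{le:fmp}. By tightness, that model is $\e$-bisimilar to a finite model of $\varphi$.
\end{proof}

\section{Conclusion}\label{sec:con}

For $\LL_X$, $\LL_U$ and $\LL_\mu$ over arbitrary arenas, the transfer of loosened formulas is logical equivalence followed by $\e$-bisimilarity (Theorem~\ref{th:main}). The worst-case error of the modal characterization at a state is therefore already visible at precision zero. In the $\mu$-calculus it is bounded, with an optimal constant, in terms of the precision of finite abstractions. On classes closed under delay, it vanishes exactly when arbitrarily precise finite abstractions exist (Corollary~\ref{co:class}).

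Like those of~\cite{ZZ}, our results concern one coalition at a time. The constructions add states to a choice without having to match them, and we do not know whether this can be done for several coalitions simultaneously.

\begin{thebibliography}{99}\small
\bibitem{AIS} L. Aceto, A. Ing\'olfsd\'ottir, J. Sack. Characteristic formulae for fixed-point semantics: a general framework. arXiv:0911.1862, 2009.
\bibitem{AHK} R. Alur, T. Henzinger, O. Kupferman. Alternating-time temporal logic. \emph{J. ACM} 49, 2002.
\bibitem{AHKV} R. Alur, T. Henzinger, O. Kupferman, M. Vardi. Alternating refinement relations. \emph{CONCUR}, 1998.
\bibitem{AN} A. Arnold, D. Niwi\'nski. \emph{Rudiments of $\mu$-Calculus}. North-Holland, 2001.
\bibitem{Bauer} S. Bauer, U. Fahrenberg, L. Juhl, K. Larsen, A. Legay, C. Thrane. Weighted modal transition systems. arXiv:1210.5659, 2012.
\bibitem{DH} G. D'Agostino, M. Hollenberg. Logical questions concerning the $\mu$-calculus: interpolation, Lyndon and \L o\'s--Tarski. \emph{J. Symbolic Logic} 65, 2000.
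\bibitem{AFS} L. de Alfaro, M. Faella, M. Stoelinga. Linear and branching system metrics. \emph{IEEE Trans. Software Eng.} 35, 2009.
\bibitem{DLT} J. Desharnais, F. Laviolette, M. Tracol. Approximate analysis of probabilistic processes: logic, simulation and games. \emph{QEST}, 2008.
\bibitem{ESV} S. Enqvist, F. Seifan, Y. Venema. An expressive completeness theorem for coalgebraic modal $\mu$-calculi. \emph{Log. Methods Comput. Sci.} 13, 2017.
\bibitem{FLV} G. Fontaine, R. Leal, Y. Venema. Automata for coalgebras: an approach using predicate liftings. \emph{ICALP}, 2010.
\bibitem{F23} J. Forster, S. Goncharov, D. Hofmann, P. Nora, L. Schr\"oder, P. Wild. Quantitative Hennessy--Milner theorems via notions of density. \emph{CSL}, 2023. arXiv:2207.09187.
\bibitem{F26} J. Forster, L. Schr\"oder, P. Wild, B. K\"onig, P. Nora. Computing distinguishing formulae for threshold-based behavioural distances. arXiv:2602.12084, 2026.
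\bibitem{GP} A. Girard, G. Pappas. Approximation metrics for discrete and continuous systems. \emph{IEEE Trans. Automat. Control} 52, 2007.
\bibitem{HKP} H. Hansen, C. Kupke, E. Pacuit. Neighbourhood structures: bisimilarity and basic model theory. \emph{Log. Methods Comput. Sci.} 5, 2009.
\bibitem{HM} M. Hennessy, R. Milner. Algebraic laws for nondeterminism and concurrency. \emph{J. ACM} 32, 1985.
\bibitem{Kozen} D. Kozen. A finite model theorem for the propositional $\mu$-calculus. \emph{Studia Logica} 47, 1988.
\bibitem{MSV} J. Marti, F. Seifan, Y. Venema. Uniform interpolation for coalgebraic fixpoint logic. arXiv:1503.02319, 2015.
\bibitem{Pauly} M. Pauly. From programs to games: invariance and safety for bisimulation. \emph{CSL}, 2000.
\bibitem{PT} G. Pola, P. Tabuada. Symbolic models for nonlinear control systems: alternating approximate bisimulations. \emph{SIAM J. Control Optim.} 48, 2009.
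\bibitem{SV} L. Santocanale, Y. Venema. Uniform interpolation for monotone modal logic. \emph{Advances in Modal Logic} 8, 2010.
\bibitem{SI} B. Steffen, A. Ing\'olfsd\'ottir. Characteristic formulae for processes with divergence. \emph{Inform. and Comput.} 110, 1994.
\bibitem{WS} P. Wild, L. Schr\"oder. Characteristic logics for behavioural hemimetrics via fuzzy lax extensions. arXiv:2007.01033, 2020.
\bibitem{ZZ} J. Zhang, Z. Zhu. A modal characterization of alternating approximate bisimilarity. arXiv:1212.5139, 2012.
\bibitem{Zie} W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. \emph{Theoret. Comput. Sci.} 200, 1998.
\end{thebibliography}

\end{document}
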